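# Exact Load-Flow Conditions for Transient Security After Loss of Infeed in Fixed-Voltage AC-DC Systems with Aperiodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Emergency frequency control (EFC) of multi-infeed hybrid AC-DC (MIDC) systems represents transient stability by limits on steady-state line flows. This paper determines when load flows can certify the transient itself. The network may be meshed, nonlinear and lossy. Voltage magnitudes are fixed, the limits lie on the rising part of the power-angle curves, and the fault is a step imbalance of one sign. We give a single-device test, called aperiodicity, which reduces to $D^2\ge 4Mb$ for a swing machine with incident susceptance $b$. If every source passes it, every state of the transient is a post-fault load flow with nonnegative participation factors. The limits then hold at all times, for all such sources, if and only if all these load flows exist and satisfy them. The test cannot be weakened: any source that fails it breaks the criterion in a three-node network. We also design an EFC for actuators without saturation or ramp limits. If the state just after the fault is strictly within the limits, it keeps them at all times under arbitrary message delays and control center failures. If messages eventually arrive, it restores the frequency and converges to any given dispatch that is accessible through strictly secure states.

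**Index Terms**—Multi-infeed hybrid AC-DC system, transient stability constraints, emergency frequency control, lossy networks, monotone systems.

## I. Introduction

### A. Motivation

When an HVDC link blocks, the AC system loses a large infeed at once. Liu, Shen and Wang [1] proposed a distributed EFC in which the generators and the surviving links make up the loss, restore the frequency and respect transient stability constraints. These constraints are bounds on line flows. They are given in advance and imposed on the final steady state of a linearized network. Replacing dynamics by load flows is attractive, because device models are uncertain and belong to different agents. It leaves two questions open.

*1) Meaning of the Constraints.* When does a load-flow computation imply that no line exceeds its limits, and no machine loses synchronism, on the way to the steady state?

*2) Enforcement During the Transient.* Can a controller keep the limits at every instant in the nonlinear network, even if the control center fails?

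This paper answers the first question by an equivalence between static and transient security, and identifies the largest class of devices for which it holds. The same structure leads to a controller for the second question.

### B. Literature Review

Related work falls into three categories. The first is constrained frequency control. Primal-dual controllers [1]–[4] enforce line limits at equilibrium; see [5] for a recent overview. The controller of [6] keeps bus frequencies within bounds at all times. Reference governors [7] make set-point changes safe and have been applied to AC dispatch in [8]. Our stepwise redispatch follows the governor idea.

The second category is stability certificates. Lyapunov and energy methods [9], [10] treat large disturbances in lossless networks. The recent work [10] decides static feasibility exactly, but its transient certificate is only sufficient. Lossy networks have no general energy function [11], and [12] obtains sufficient conditions for them in the strongly overdamped limit. Device-level conditions, such as the damping inequality of [13] and the passivity-type conditions of [14], [15], establish stability of equilibria. They do not determine the range of the transient flows.

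The third category is order-preserving dynamics, from which our method comes. For overdamped second-order networks, a preserved order and the resulting persistence of one-signed velocities are known [16]. Interconnections of monotone input-output systems are studied in [17], and the link between order, conservation and $\ell^1$ bounds is due to [18]. Nonnegative impulse responses give string stability and collision avoidance in vehicle platoons [19], [20]. Uniqueness of lossy load flows is studied in [21]. We are not aware of an earlier exact reduction of transient security to load flows for nonlinear meshed networks, or of a characterization of the devices that allow one.

### C. Contribution

All results assume fixed voltage magnitudes and limits on the rising part of the power-angle curves. Except in Corollary 1(2), the fault is a step imbalance of one sign.

- We prove that a network of aperiodic sources moves only through post-fault load flows with nonnegative participation factors. The sources may be nonlinear, time-varying and of any order. Security of these load flows is necessary and sufficient for transient security with all such sources. When it holds, the worst lead of any node over a given source is found from one single-slack load flow (Theorems 1–3).
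- We prove that no source can be added to this class (Theorem 4).
- For the unsaturated actuators of [1], we construct an EFC that keeps the limits at all times, whatever messages are delayed or lost. It requires a strictly secure initial state and a strictly secure path to the target. In the DC model of [1] such a path to the optimal dispatch always exists (Theorem 5).

### D. Organization

Section II gives the model. Section III proves the load-flow criterion and its converse. Section IV presents the controller, and Section V analyzes it. Section VI gives two analytic examples, and Section VII concludes.

## II. State Model of MIDC System

### A. Network, Sources and Fault

The network is a connected graph with node set $\mathcal N$ and real phase angles $\theta_i$.

**Assumption 1:** The power sent from node $i$ toward a neighbor $j$ is $f_{ij}(\theta_i-\theta_j)$. The function $f_{ij}$ is $C^2$ on an open interval $I_{ij}=-I_{ji}$, where $0<f_{ij}'\le B_{ij}$. Each ordered pair of neighbors has a limit $\bar\delta_{ij}\in I_{ij}$.

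This covers the DC model $f_{ij}(\delta)=B_{ij}\delta$ on $\mathbb R$, with $B_{ij}=B_{ji}$. It also covers a lossy line with fixed voltages, for which $f_{ij}(\delta)=GV_i^2+V_iV_j(B\sin\delta-G\cos\delta)$ on $|\delta|<\arctan(B/G)$. The network is *lossless* if $f_{ji}(-\delta)=-f_{ij}(\delta)$. Define

$$\Omega=\{\theta:\theta_i-\theta_j\in I_{ij}\},\qquad \Theta=\{\theta:\theta_i-\theta_j\le\bar\delta_{ij}\}\subset\Omega,$$

where $(i,j)$ ranges over ordered pairs of neighbors. Since $f_{ij}$ increases, $\Theta$ expresses upper and lower flow limits, as in [1]. For uniqueness, compactness and convergence, we identify angle vectors that differ by a constant. Then $\Theta$ is compact.

Let $P_i$ be the scheduled post-fault injection. The surplus at node $i$ is

$$R_i(\theta)=P_i-\sum_j f_{ij}(\theta_i-\theta_j).$$

The nodes are divided into *sources* $\mathcal S$ and *passive nodes* $\mathcal P$. Passive nodes are always balanced, so the state lies in

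$$\mathcal M=\{\theta\in\Omega: R_i(\theta)=0,\ i\in\mathcal P\}.$$

Source $i$ absorbs $r_i=R_i(\theta)$ and obeys

$$\dot z_i=F_i(t,z_i,r_i),\qquad z_i(0)=0. \tag{1}$$

The first coordinate of $z_i$ is $x_i=\theta_i(t)-\theta_i(0)$, and $\omega_i=\dot x_i$ is the frequency deviation. The map $F_i$ is measurable in $t$ and globally Lipschitz in $(z_i,r_i)$, uniformly in $t$. Also, $F_i(\cdot,0,0)$ is locally bounded. Examples are the *swing source* $M\dot\omega+D\omega=r$ and the *droop source* $D\omega=r$, with $M,D>0$. Governors add further states. Section IV.C represents an HVDC link as a source behind a virtual line.

**Assumption 2:** The pre-fault state $\theta^0\in\Theta$ satisfies $R(\theta^0)=d$ with $d\ge0$ and $d\neq0$.

Thus the fault is written as a surplus at one or more nodes. A loss of infeed is the same case with the signs of all angles and powers reversed.

At the instant of the fault, the generators, a nonempty set $\mathcal S_G\subseteq\mathcal S$, keep their angles. The other sources keep their power. The initial state $\theta^+\in\Omega$ therefore solves

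$$\theta_i^+=\theta_i^0\quad(i\in\mathcal S_G),\qquad R_i(\theta^+)=0\quad(i\notin\mathcal S_G). \tag{2}$$

The matrix $L=-\partial R/\partial\theta$ is a possibly nonsymmetric Laplacian with positive line weights. Its block $L_{\mathcal{PP}}$ is a nonsingular M-matrix. By the implicit function theorem, the passive angles are locally $C^2$ functions of the source angles. The Jacobian $-L_{\mathcal{PP}}^{-1}L_{\mathcal{PS}}$ is nonnegative with unit row sums, so passive frequencies are convex combinations of source frequencies.

Each initial state in $\mathcal M$ thus has a unique maximal continuous trajectory in $\mathcal M$. We call it *secure* if it stays in $\Theta$. A secure trajectory exists for all $t\ge0$. Indeed, $r$ is bounded, so $z$ and $\dot\theta$ are bounded on bounded intervals, and the solution can be continued. No pole slip occurs along it.

Fix a *strength* $b_i\ge\sum_jB_{ij}$ for each source, and put $w_i=x_i+r_i/b_i$. Locally $w=\Phi(x)$, and the Jacobian of $\Phi$ is

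$$A=I-\operatorname{diag}(b)^{-1}\hat L,\qquad \hat L=L_{\mathcal{SS}}-L_{\mathcal{SP}}L_{\mathcal{PP}}^{-1}L_{\mathcal{PS}}. \tag{3}$$

The matrix $\hat L$ has zero row sums, nonpositive off-diagonal entries, and $\hat L_{ii}\le L_{ii}\le b_i$. Hence $A$ is nonnegative with unit row sums. Moreover, $A_{ij}>0$ whenever sources $i\ne j$ are joined by a line or by a path through passive nodes.

### B. Post-Fault Load Flows

**Lemma 1:** Let $\theta,\theta'\in\Omega$ and $y=\theta-\theta'$.

1) If $R_i(\theta)\ge R_i(\theta')$ for all $i$ outside a nonempty set $J$, then $y$ attains its maximum in $J$. If the inequality holds for all $i$, then $y$ is constant.

2) There is a constant $\Gamma>0$ such that, for all $\theta,\theta'\in\Theta$,
$$\max y-\min y\le\Gamma\sum_i\big(R_i(\theta')-R_i(\theta)\big)_+ .$$

3) In a lossless network, the flows on any line in the two states differ by at most $\sum_i(R_i(\theta')-R_i(\theta))_+$.

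*Proof:* 1) If $y$ is not constant, some maximizer $i$ has a neighbor that is not a maximizer. Every flow out of $i$ is at least as large in $\theta$ as in $\theta'$, and one is larger. Hence $R_i(\theta)<R_i(\theta')$, which gives both claims.

2) We have $R(\theta')-R(\theta)=\bar Ly$, where $\bar L$ is the mean of $L$ over the segment. Its line weights lie in a fixed compact subset of $(0,\infty)$. By the argument in 1), $\sum_i(\bar Ly)_{i,+}>0$ for all such weights and all nonconstant $y$. Compactness gives a positive lower bound when $\max y-\min y=1$, and the claim follows by scaling.

3) Take a line with $y_i>y_j$ and let $W=\{k:y_k\ge y_i\}$. The sum of $R_k(\theta')-R_k(\theta)$ over $W$ is the total increase of flow on the lines leaving $W$. Each of these increases is positive, and the chosen line is among them. ∎

A *participation vector* is a probability vector $a$ on $\mathcal N$. Its *load flow* is a solution $\theta\in\Omega$ of

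$$R(\theta)=\sigma a,\qquad\sigma\in\mathbb R. \tag{4}$$

For the unit vector $a=e_j$, this is the ordinary load flow with slack node $j$.

Any solution has $\sigma>0$. Otherwise $R(\theta^0)\ge R(\theta)$, and Lemma 1 gives $d=\sigma a\le0$. Two solutions have ordered surplus vectors, so they coincide. We write $\theta[a]$ for the solution when it exists. The load flows with participation supported on $\mathcal S$ form the set

$$\Delta=\{\theta\in\mathcal M:R(\theta)\ge0\}.$$

By Lemma 1, (2) has at most one solution, and this solution satisfies $\theta^+\ge\theta^0$ with equality on $\mathcal S_G$. Therefore $R_i(\theta^+)\ge d_i$ on $\mathcal S_G$, and $\theta^+\in\Delta$.

## III. Exact Transient Stability Constraints

### A. Device Test

Connect one source, through a linear line of susceptance $b$, to an infinite bus with phase $w(t)$.

**Definition 1:** A source is *aperiodic at strength $b$* if, for every $T$ and every nondecreasing Lipschitz $w:[0,T]\to[0,\infty)$, the solution of (1) with $r=b(w-x)$ has $x$ nondecreasing and $r\ge0$. In a network, "aperiodic" refers to the strength $b_i$.

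Such a source never turns back and never overtakes the bus. An initial phase jump $w(0)>0$ is allowed.

A linear time-invariant (LTI) source responds as $x=g*w$. It is aperiodic exactly when

$$g\ge0,\qquad \int_0^\infty g\le1 .$$

Necessity follows from $w\equiv1$, and sufficiency is immediate. So a single phase-jump experiment decides the test. For a swing source, $g$ has transform $b/(Ms^2+Ds+b)$, and the test is $D^2\ge4Mb$. Droop sources pass at every strength.

### B. Transient States Are Load Flows

**Theorem 1:** Let Assumptions 1 and 2 hold, let all sources be aperiodic, and let $\theta(0)\in\Delta$. Then all angles are nondecreasing and $\theta(t)\in\Delta$ along the whole trajectory. In particular, the trajectory is secure if $\Delta\subseteq\Theta$.

*Proof:* By the definition of $w_i$, the function $x_i$ is the test response to $w_i$, and $w(0)\ge0$. We show that $x$ and $w$ are nondecreasing. By continuity, it suffices to extend this property from an interval $[0,t_0]$, where $t_0\ge0$, to a longer one.

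Choose a closed box $U$ centered at $x(t_0)$ on which $\Phi$ is defined. By (3), $\Phi$ preserves the componentwise order on $U$ and is 1-Lipschitz in the maximum norm.

Consider continuous functions $\xi$ on $[0,t_0+\varepsilon]$ that equal $x$ up to $t_0$ and take values in $U$ afterward. Feed the isolated sources with the input that equals $w$ up to $t_0$ and $\Phi(\xi)$ afterward. Let $\mathcal T\xi$ be the vector of test responses.

By uniqueness, $\mathcal T\xi=x$ on $[0,t_0]$. After $t_0$ the responses have bounded speed, and Gronwall's inequality gives $\|\mathcal T\xi-\mathcal T\xi'\|_\infty\le C\varepsilon\|\xi-\xi'\|_\infty$. For small $\varepsilon$, therefore, $\mathcal T$ is a contraction of this set of functions into itself. Its fixed point is $x$.

If $\xi$ is nondecreasing and Lipschitz, so is the input, and by the test so is $\mathcal T\xi$. Iterating from $\xi(t)=x(\min\{t,t_0\})$ shows that $x$ is nondecreasing on $[0,t_0+\varepsilon]$. The same then holds for $w$.

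Thus $x$ and $w$ are nondecreasing throughout, and so are the passive angles. The second half of the test now gives $r\ge0$. ∎

Until its last line, the proof uses only that test responses are nondecreasing. We use this observation in Section V.

### C. Asymptotic Synchronization

**Theorem 2:** In the setting of Theorem 1, suppose that the sources are LTI and the trajectory is secure. Then all frequencies tend to a common constant, and $\theta(t)$ tends to a load flow in $\Delta$. For swing and droop sources, its participation vector is proportional to $(D_i)$.

*Proof:* Each $g_i$ is an integrable exponential polynomial, so it decays exponentially together with its derivative. Differentiating $x_i=g_i*w_i$ gives

$$\omega_i(t)=g_i(t)w_i(0)+\int_0^tg_i(t-s)\,(A(s)\omega(s))_i\,ds. \tag{5}$$

Suppose first that $\gamma=\int g_i<1$ for some $i$. Then $x_i\le\gamma w_i$, so $r_i\ge b_i(1-\gamma)w_i$. Since $r_i$ is bounded, so is $x_i$, and hence so are all angles. They are monotone and therefore converge. Also $\dot w=A\omega$ is integrable, so (5) gives $\omega\to0$.

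Now let $\int g_i=1$ for all $i$. Each $g_i$ is analytic and hence positive almost everywhere. Choose $\beta>0$ with $g_i(t)=O(e^{-2\beta t})$.

We first show that there is a constant $C$ with the following property. If a continuous vector function $v$ on $[\tau,\infty)$ satisfies

$$v_i(t)\le\varepsilon e^{-\beta(t-\tau)}+\int_\tau^tg_i(t-s)(A(s)v(s))_i\,ds, \tag{6}$$

then $v\le C\varepsilon$. Take $\tau=0$ and $u(t)=H-e^{-\beta t}$. Then

$$u-g_i*u=H\int_t^\infty g_i+e^{-\beta t}\Big(\int_0^tg_i(s)e^{\beta s}ds-1\Big).$$

The bracket has a positive limit. On any bounded interval, the first term can be made large by increasing $H$. Hence $u-g_i*u\ge\kappa e^{-\beta t}$ for suitable $H,\kappa>0$ and all $i$. Since $A$ is nonnegative with unit row sums, successive substitution in (6) gives $v_i\le\varepsilon u/\kappa$. This proves the property.

Applied to (5), it shows that $\omega\ge0$ is bounded. Differentiating (5) then shows that $\omega$ is Lipschitz. Let $\bar\omega=\limsup_{t\to\infty}\max_i\omega_i(t)$, and choose $i$ and $t_k\to\infty$ with $\omega_i(t_k)\to\bar\omega$. The negative parts of $\bar\omega-\omega_j$ tend to zero, so (5) implies

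$$\int_0^{t_k}g_i(t_k-s)\sum_jA_{ij}(s)\,|\bar\omega-\omega_j(s)|\,ds\to0 .$$

If $j$ is adjacent to $i$ in the reduced network, $A_{ij}$ has a positive lower bound on $\Theta$. Since $g_i>0$ almost everywhere and $\omega_j$ is Lipschitz, $\omega_j(t_k-s)\to\bar\omega$ uniformly for $s$ in bounded subsets of $[0,\infty)$. We may now repeat the argument with $j$ in place of $i$. By connectedness, the conclusion holds for every source. With a single source it holds because $A=1$.

Write (5) as an equation for $\omega-\bar\omega\mathbf 1$ and split the integral at $t_k$. Both $\pm(\omega-\bar\omega\mathbf1)$ then satisfy (6), with $\tau=t_k$ and $\varepsilon=\varepsilon_k\to0$. Hence $\omega\to\bar\omega\mathbf1$ and $\dot w\to\bar\omega\mathbf1$.

Finally, with $h_i(t)=\int_t^\infty g_i$,

$$r_i=b_i\big(h_iw_i(0)+h_i*\dot w_i\big)\to b_i\bar\omega\int_0^\infty h_i .$$

All limit points of $\theta(t)$ have the same surplus, so they coincide by Lemma 1. For swing and droop sources, $b_i\int h_i=D_i$. ∎

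### D. Load-Flow Criterion

**Theorem 3:** Under Assumptions 1 and 2, the following are equivalent.

1) $\theta^+$ exists, and its trajectory is secure for every choice of aperiodic sources.
2) $\theta^+$ exists, and its trajectory is secure for every choice of droop sources.
3) For every participation vector $a$ supported on $\mathcal S$, $\theta[a]$ exists and lies in $\Theta$.
4) $\Delta$ is nonempty and contained in $\Theta$.

When they hold, for every node $i$ and every source $j$,

$$\sup_{\text{aperiodic sources}}\ \sup_{t\ge0}\ \big(\theta_i(t)-\theta_j(t)\big)=\theta_i[e_j]-\theta_j[e_j]. \tag{7}$$

The conditions hold whenever the single-slack load flows $\theta[e_j]$, $j\in\mathcal N$, exist and lie in $\Theta$. This finite test is also necessary if there are no passive nodes. In the DC model, the same test restricted to $j\in\mathcal S$ is necessary and sufficient.

*Proof:* Clearly 1) implies 2). Uniqueness of load flows shows that 3) implies 4).

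Suppose that 2) or 4) holds. Then some point of $\Delta$ has a secure trajectory for every choice of droop sources; under 4), this follows from Theorem 1. Given $a$ positive on $\mathcal S$, choose $D_i=a_i$. Theorem 2 gives $\theta[a]\in\Theta$. The remaining vectors $a$ are limits of such vectors, and compactness of $\Theta$ lets us pass to the limit in (4). So 3) holds.

Suppose that 3) holds. Then 4) holds, and by Theorem 1 it remains only to construct $\theta^+$. Compactness and uniqueness make $a\mapsto\theta[a]$ continuous. On the simplex of vectors supported on $\mathcal S_G$, define the closed sets

$$C_i=\{a:\ \theta^0-\theta[a]\text{ attains its maximum at }i\},\qquad i\in\mathcal S_G .$$

If $a$ is supported on $J$, then $R(\theta^0)\ge0=R(\theta[a])$ outside $J$. Lemma 1 gives $a\in\bigcup_{i\in J}C_i$. The Knaster–Kuratowski–Mazurkiewicz lemma [22] states that closed sets covering every face of a simplex in this way have a common point. At that point, $\theta^0-\theta[a]$ is constant on $\mathcal S_G$. Adding this constant to $\theta[a]$ solves (2), which proves 1).

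Next let $\theta\in\Delta$, and suppose that $\theta[e_j]$ exists. Outside $\{j\}$ we have $R(\theta)\ge0=R(\theta[e_j])$, so Lemma 1 gives

$$\theta_i-\theta_j\le\theta_i[e_j]-\theta_j[e_j]. \tag{8}$$

With Theorem 1, this is the upper bound in (7). Droop sources with $a\to e_j$ give the lower bound.

If all $\theta[e_j]$ lie in $\Theta$, then (8) gives $\Delta\subseteq\Theta$. Also $\theta[e_j]\in\Delta$ for $j\in\mathcal S$, so 4) holds. Necessity for $j\in\mathcal S$ is part of 3). In the DC model, $\sigma=\sum_id_i$ and $R$ is affine. Thus $\theta[a]=\sum_ja_j\theta[e_j]$, and convexity of $\Theta$ gives the last claim. ∎

Theorem 3 gives an exact meaning to transient stability constraints stated in terms of load flows. It needs no energy function, and no device data beyond the outcome of the test. It is exact over the class of aperiodic sources. For one particular choice of sources it is a sufficient condition.

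**Corollary 1:** Let the network be lossless and the sources aperiodic.

1) Under Assumptions 1 and 2, no flow along the trajectory from $\theta^+$ differs from its pre-fault value by more than $\|d\|_1$. If every line has this much headroom in both directions, the conditions of Theorem 3 hold.

2) Under Assumption 1 alone, let the sources be LTI and let $\theta(0)\in\mathcal M$ be arbitrary, as after a line trip. Then no flow along the trajectory differs from its value at $t=0$ by more than $\|r(0)\|_1$.

*Proof:* 1) Lemma 1(3), with $\theta'=\theta^0$, gives the bound for every $\theta$ with $R(\theta)\ge0$. For the second claim, regard all nodes as sources. The resulting set $\Delta$ contains $\theta^0$ and lies in $\Theta$. Hence $\theta[a]\in\Theta$ for every $a$.

2) Fix $A(t)$ along the trajectory. Solve the linear equation (5) separately with the positive and negative parts of $w(0)$ as data. Both solutions $\omega^\pm$ are nonnegative. The corresponding $w^\pm$ are therefore nondecreasing, and $r_i^\pm=b_i(w_i^\pm-g_i*w_i^\pm)\ge0$. By uniqueness, $r=r^+-r^-$.

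We have $\dot r^\pm=-\hat L\omega^\pm$, and $\hat L$ is symmetric, so $\sum_ir_i^\pm$ is constant. Since $r(0)-r(t)\le r^+(0)+r^-(t)$, Lemma 1(3) gives the claim. ∎

### E. Necessity of the Device Test

**Theorem 4:** Suppose that a source is not aperiodic at strength $b$. Then there is a three-node network in the DC model, in which this source has strength $b$ and the other two sources are aperiodic, with the following property. For some fault and limits, condition 3) of Theorem 3 holds but the trajectory is not secure.

*Proof:* Let the test fail for $w$ on $[0,T]$, with response $x$. Either $x(t)>w(t)$ for some $t>0$, or $x(t_2)<x(t_1)$ for some $t_1<t_2$. Replacing $w$ by $\min\{w,t/\varepsilon\}$ changes $x$ uniformly little as $\varepsilon\to0$, by Gronwall's inequality. We may therefore assume $w(0)=0$.

Place the source at node 1. Join it to node 2 with susceptance $b-\varepsilon$, and to node 3 with susceptance $\varepsilon$. Let $\theta^0=0$ and $\mathcal S_G=\mathcal N$, and put a fault of size $d_2$ at node 2. The other sources are

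$$\dot x_2=\dot w(t)\min\{(r_2)_+,1\},\qquad \varepsilon^2\dot x_3=r_3,$$

with $\dot w=0$ after $T$. The first is aperiodic at every strength, because it never turns back and stops when $r_2\le0$. The second is a droop source.

Solve the equations of nodes 1 and 3 on $[0,T]$ with $x_2=w$ imposed. Choose $d_2$ to exceed the resulting flow from 2 to 1 by at least one. Then $r_2\ge1$, so this is the actual trajectory.

Node 3 obeys $\varepsilon\dot x_3=x_1-x_3$, so $|x_3(t)|\le\max_{s\le t}|x_1(s)|$. By Gronwall's inequality, $x_1\to x$ uniformly as $\varepsilon\to0$, with a uniform Lipschitz bound. It follows that $x_3\to x$ uniformly too.

For small $\varepsilon$, the first kind of failure makes the flow from 2 to 1 negative. The second kind makes $x_3$ decrease somewhere, so the flow from 1 to 3 is negative. In every load flow $\theta[a]$, both flows lie in $[0,d_2]$. Take this interval, or a slightly larger one, as the limits. ∎

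## IV. Distributed Emergency Frequency Control

Conventional generators are usually not aperiodic. Tight limits may also exclude some participation vectors. The controller below addresses both difficulties.

### A. Local Control Law

Unit $i$ holds a dispatch order $c_i(t)$ and a state $\eta_i$ with $\eta_i(0)=0$. Its closed-loop dynamics are

$$M_i\dot\omega_i+\hat D_i\omega_i=r_i-\eta_i,\qquad \dot\eta_i=\min\{K_i\omega_i,\ \alpha_i(c_i-\eta_i)\}. \tag{9}$$

Here $M_i=0$ for an HVDC link, and the positive gains satisfy

$$\hat D_i^2\ge4M_i(b_i+K_i),\qquad \alpha_i=2(b_i+K_i)/\hat D_i. \tag{10}$$

The unit follows its order, but never raises $\eta_i$ faster than local integral control would. Orders are bounded and measurable.

### B. Semi-Distributed and Fully-Distributed Coordination

Let $\theta^*\in\mathcal M\cap\Theta$ be a target, such as the optimal dispatch. Define the margin $\mu(\theta)=\min_{(i,j)}(\bar\delta_{ij}-\theta_i+\theta_j)$.

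**Assumption 3:** $\theta^+$ exists, and there is a continuous path $\varphi:[0,1]\to\mathcal M$ from $\theta^+$ to $\theta^*$ with $\mu(\varphi(s))>0$ for $s<1$.

No control affects $\theta^+$. Any controller that converges to $\theta^*$ with a positive margin at all times traces such a path, so the assumption is necessary for that goal. In the DC model, the straight segment works whenever $\mu(\theta^+)>0$.

A *plan* is a sequence of points $\varphi^k$ on the path, with $\varphi^0=\theta^+$ and $\varphi^k\to\theta^*$, such that

$$\|c^{k+1}-c^k\|_1\le\frac{\mu_k}{3\Gamma},\qquad c^k=R_{\mathcal S}(\varphi^k),\quad \mu_k=\mu(\varphi^k)>0. \tag{11}$$

A plan is obtained by subdividing each interval $[1-2^{-m},1-2^{-m-1}]$, $m\ge0$, finely enough. All units use the same plan, computed from the post-fault data by a fixed rule. Put $\varepsilon_k=\mu_k/(3\Gamma|\mathcal S|)$. The units follow three rules.

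*1) Start.* Unit $i$ holds $c_i^0=r_i(0)$, which it measures locally.

*2) Declaration.* A unit that knows the plan, and has held order $k$ for a fixed positive dwell time, declares itself ready for $k$ as soon as $\eta_i\ge c_i^k-\varepsilon_k$.

*3) Advance.* A unit takes order $k+1$ when it learns that all units are ready for $k$.

In semi-distributed operation the control center relays the declarations. In fully-distributed operation they pass between neighbors. The rules do not depend on the route, so the mode may change at any time.

### C. Control Implementation

In [1], a generator obeys $M_i\dot\omega_i+D_i\omega_i=r_i+p_i$ and $T_i\dot p_i=-p_i+u_i$. Here $p_i$ is the deviation of mechanical power, and $p_i(0)=0$. Set

$$\pi_i=-\eta_i-(\hat D_i-D_i)\omega_i,\qquad u_i=\pi_i+T_i\dot\pi_i .$$

Then $p_i\equiv\pi_i$, which gives (9). Like the laws of [1], this uses the local signal $\dot\omega_i$.

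An HVDC link at bus $k$ obeys $T\dot p=-p+P^D+u$, where $P^D$ is its scheduled power. Choose $B_v>0$ and add a source node $i$ with $P_i=P^D$ and $\theta_i=\theta_k+p/B_v$. The DC power is then the flow on a linear line from $i$ to $k$, and $r_i=P^D-p$. For $t>0$, the order

$$u=p-P^D+TB_v(\omega_i-\dot\theta_k)$$

realizes the frequency $\omega_i$ prescribed by (9). The overload capability of the link can be entered as the limit of this line.

The plain droop law $u=-k_D\dot\theta_k$ corresponds to $B_v=k_D/T$ and $k_D\omega_i=r_i$. So a droop-controlled link is always aperiodic.

## V. Properties Analysis

### A. Response to Arbitrary Orders

**Lemma 2:** Let all sources obey (9)–(10), and let $\theta(0)\in\Delta$. For orders of any sign,

$$0\le\omega_i\le2(r_i-\eta_i)/\hat D_i. \tag{12}$$

If $c_i\ge0$, source $i$ is aperiodic.

*Proof:* Consider one unit in the test of Definition 1, and drop its index. Differentiating (9) gives, almost everywhere,

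$$M\ddot\omega+\hat D\dot\omega+(b+K)\omega=b\dot w+(K\omega-\dot\eta)\ge0 .$$

If $M=0$, then $\omega(0)\ge0$ implies $\omega\ge0$, and $r-\eta=\hat D\omega$.

If $M>0$, the characteristic roots are $-\lambda_1$ and $-\lambda_2$ with $0<\lambda_1\le\lambda_2$, by (10). The function $v=\dot\omega+\lambda_1\omega$ satisfies $\dot v+\lambda_2v\ge0$ and $v(0)=bw(0)/M\ge0$. Hence $v\ge0$, and then $\omega\ge0$. Also

$$r-\eta=Mv+M\lambda_2\omega\ge\hat D\omega/2 .$$

So (12) holds in the test. Since test responses are nondecreasing, the proof of Theorem 1 shows that $w$ is nondecreasing in the network. Thus (12) holds there too.

Finally, $\omega\ge0$ implies

$$\dot\eta_i\ge0\quad\text{whenever }\eta_i\le c_i. \tag{13}$$

If $c_i\ge0$, this gives $\eta_i\ge0$ and hence $r_i\ge0$. ∎

### B. Frequency Restoration

**Lemma 3:** In the setting of Lemma 2, suppose that the trajectory is secure and that $c(t)\to c'=R_{\mathcal S}(\theta')$ for some $\theta'\in\mathcal M$. Then $\theta\to\theta'$, $\eta\to c'$ and $\omega\to0$.

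*Proof:* By (12) and (13), $\eta$ and $\omega$ are bounded. Since $\dot\eta_i\le\alpha_i(c_i-\eta_i)$, we have $\limsup\eta_i\le c_i'$.

Suppose that the angles are bounded. They are monotone, so $\theta$ and $r$ converge. Each $\eta_i-K_ix_i$ is nonincreasing and bounded, so $\eta$ converges. Time-averaging the first equation in (9) gives $\lim r=\lim\eta\le c'$. By Lemma 1, $\lim\theta=\theta'$, and therefore $\lim\eta=c'$.

Otherwise every $x_i$ tends to infinity. Fix $\varepsilon>0$. For large $t$, whenever $\eta_i\le c_i'-\varepsilon$,

$$\dot\eta_i\ge\min\{K_i\omega_i,\ \alpha_i\varepsilon/2\}\ge\kappa\omega_i$$

for some $\kappa>0$, because $\omega_i$ is bounded. Since $\int_0^\infty\omega_i=\infty$, the state $\eta_i$ eventually stays at or above $c_i'-\varepsilon$. Hence $\eta\to c'$. Because $r\ge\eta$, every limit point $\theta''$ of the trajectory satisfies $R(\theta'')\ge R(\theta')$. Lemma 1 gives $\theta''=\theta'$.

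In both cases $r-\eta\to0$, and (12) gives $\omega\to0$. ∎

### C. Transient Security and Optimality

**Theorem 5:** Let Assumptions 1 and 2 hold, and let all sources obey (9)–(10).

1) If the conditions of Theorem 3 hold, the trajectory from $\theta^+$ is secure for all nonnegative orders. If the orders also converge to $R_{\mathcal S}(\theta^*)$, then $\theta\to\theta^*$ and $\omega\to0$.

2) Suppose instead that Assumption 3 holds and that $K_i>r_i(0)/\mu(\theta^+)$ for all $i$. Under the rules of Section IV.B, the trajectory is secure whatever messages are delayed or lost. If the plan and every declaration eventually reach every unit, then $\theta\to\theta^*$ and $\omega\to0$.

*Proof:* Part 1) follows from Lemma 2, Theorem 3 and Lemma 3.

For part 2), let $t_k\in(0,\infty]$ be the time at which the last unit becomes ready for $k$. The dwell time prevents these times from accumulating.

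Before $t_0$, every unit holds $c_i^0=r_i(0)\ge0$. Then $\zeta_i=c_i^0-\eta_i$ stays nonnegative. Let $m=\max_{j\in\mathcal S}x_j$. By Lemma 1, every angle has advanced from $\theta^+$ by an amount in $[0,m]$. Therefore $r_i-c_i^0\le b_i(m-x_i)$.

Put $\psi_i=x_i+\zeta_i/K_i$. From (9), (10) and (12),

$$\dot\psi_i=\Big(\omega_i-\frac{\alpha_i\zeta_i}{K_i}\Big)_+\le\frac{2b_i}{\hat D_i}(m-\psi_i)_+\le\frac{2b_i}{\hat D_i}\Big(\max_j\psi_j-\psi_i\Big).$$

So $\max_j\psi_j$ is nonincreasing, and

$$m\le\max_j\frac{r_j(0)}{K_j}<\mu(\theta^+).$$

Each line angle has changed by at most $m$. The margin is thus positive up to $t_0$.

Between $t_k$ and $t_{k+1}$, each unit has held only orders $k$ and $k+1$ since it became ready for $k$. By (12) and (13),

$$r_i\ge\eta_i\ge\min\{c_i^k,c_i^{k+1}\}-\varepsilon_k .$$

With (11), this gives $\sum_i(c_i^k-r_i)_+\le2\mu_k/(3\Gamma)$. As long as $\theta\in\Theta$, Lemma 1(2) with $\theta'=\varphi^k$ yields $\mu(\theta)\ge\mu_k/3$. By continuity the trajectory cannot leave $\Theta$ during this interval, even if $t_{k+1}=\infty$. Induction on $k$ proves security.

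Now suppose that messages eventually arrive, and that $k$ is the first index with $t_k=\infty$. From some time on, all units hold $c^k$. Lemma 3 gives $\eta\to c^k$, so all units become ready, which is a contradiction. Hence every $t_k$ is finite and $c(t)\to R_{\mathcal S}(\theta^*)$. Lemma 3 completes the proof. ∎

In the DC model of [1], part 2) attains the exact optimum of the constrained EFC problem, whenever that problem is feasible and $\mu(\theta^+)>0$. It does so without ever exceeding a limit, even when limits bind at the optimum. In any lossless network $r_i(0)\le\|d\|_1$, so $K_i>\|d\|_1/\mu(\theta^+)$ suffices.

## VI. Case Study

Both examples are solved analytically.

### A. Comparison with the Energy Method

Consider an initially unloaded path of $n$ lines, with flows $\sin\delta$ and limits $|\delta|\le\bar\delta<\pi/2$. Every node is a source, and a fault of size $d$ occurs at one end. In each single-slack load flow, every line carries $d$ or $0$. By Theorem 3, the path is secure for all aperiodic sources exactly when $d\le\sin\bar\delta$, whatever its length.

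Now take identical swing sources with $D^2\ge8M$. The final flows are $F_k=d(1-k/(n+1))$. Relative to the final state, the initial energy is at least

$$\sum_{k=1}^n\int_0^{F_k}\arcsin s\,ds\ \ge\ \frac12\sum_{k=1}^nF_k^2\ \ge\ \frac{nd^2}{8}.$$

Moving one line angle to $\pi/2$ costs at most one unit of energy. The boundary-energy certificate of [10] therefore requires $d<\sqrt{8/n}$. That certificate applies at any damping, but here it underestimates the tolerable fault by a factor of order $\sqrt n$.

### B. Lightly Damped Machines

Take a path of $n+1$ swing sources in the DC model. Line $(k,k+1)$ has susceptance $\rho^k$. Machine $k$ has inertia $\rho^kM$ and damping $\rho^kD$, where $D^2<2M$. After a unit fault at node 1, every load flow has line flows in $[0,1]$.

Let $Y=Ms^2+Ds$. The Laplace transforms of the transient flows satisfy

$$(1+Y)\hat F_k=\hat F_{k-1}-\rho^{-1}(\hat F_k-\hat F_{k+1}),\qquad \hat F_0=1/s,\quad\hat F_{n+1}=0 .$$

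Hence $\hat F_n(s)\to s^{-1}(1+Y)^{-n}$ as $\rho\to\infty$, for $\operatorname{Re}s>0$. On the imaginary axis,

$$|1+Y(\mathrm j\nu)|^2=1-(2M-D^2)\nu^2+M^2\nu^4 ,$$

so there is an $s$ with $\operatorname{Re}s>0$ and $|1+Y(s)|<1$. For each $n$ and all sufficiently large $\rho$,

$$\sup_t|F_n(t)|\ \ge\ \operatorname{Re}s\,|\hat F_n(s)|\ \ge\ \frac{\operatorname{Re}s}{2|s|}\,|1+Y(s)|^{-n}.$$

This is the familiar mechanism of string instability [19]. For such machines, no network-independent safety factor turns load-flow limits into transient limits.

## VII. Conclusion

For fixed voltages and one-signed step faults, a network of aperiodic sources moves only through post-fault load flows with nonnegative participation factors. These load flows decide exactly whether the transient is secure for all such sources, also in meshed and lossy networks. No larger class of sources satisfies the criterion. The proposed EFC makes generators and HVDC links aperiodic under nonnegative orders. With stepwise coordination, it also keeps binding limits at all times through communication failures, provided a strictly secure path to the target exists.

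The controller assumes actuators without saturation or ramp limits, and its damping condition is demanding for turbines. It takes an exact target and a path as inputs, and we do not compute them for nonconvex networks. Voltage dynamics and short-circuit faults are not covered.
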